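# The attainable accuracy of the Schur complement approach to second order cone and semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a degenerate conic program, the Schur complement matrix of an interior-point method can become numerically singular once the duality gap falls to about $\sqrt u$, where $u$ is the unit roundoff. We analyze the whole floating point run of the short-step Nesterov-Todd method when this matrix is given a diagonal shift at rounding level and factorized by Cholesky's method. The problem is fixed, strictly feasible and of full row rank. The start is near the central path, $u$ is sufficiently small, and all constants depend on the problem.

If the dual problem has an error bound with Hölder exponent $\theta$, the method attains accuracy $O(u^{1/(2-\theta)})$. Refining the primal variable with the last Cholesky factor gives $O(u)$ for $\theta\ge1/2$ and $O(u^{1/(2-2\theta)})$ for $\theta<1/2$. Accuracy $O(u)$ is thus attained on linear programs and on strictly complementary second order cone and semidefinite programs, however degenerate. For $\theta=2^{-d}$, $d\geq1$, the first exponent is sharp for the unrefined iterates. Under worst-case rounding, the second is optimal within a broad class of path-following methods that take polylogarithmically many steps.

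**Keywords:** second order cone programming, semidefinite programming, Schur complement equation, rounding errors, degeneracy, error bound

## 1 Introduction

Linear programming (LP), second order cone programming (SOCP) and semidefinite programming (SDP) all ask for the minimum of a linear function over an affine section of a symmetric cone; see [1] for SOCP and its applications. Interior-point methods (IPMs) for these problems commonly obtain their search directions from the Schur complement equation (SCE), which needs only a Cholesky factorization. The aim of this paper is to determine how accurately a problem can be solved in this way, as a power of the unit roundoff $u$.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm and $\kappa(\cdot)$ for the condition number. Positive constants are denoted by $C$ and $c_0$, and may change from line to line. These constants, and those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the problem, the starting point and the fixed parameters of the method. They never depend on $u$, the iteration number or the particular rounding errors. A quantity is called small if it lies below a suitable constant of this kind.

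Let $\mathcal K\subset\mathbb R^n$ be a product of half-lines, second order cones and real positive semidefinite cones, and let $\succeq$ be the associated order. The problems are

$$
\text{(P)}\ \ \min\{c^Tx: Ax=b,\ x\succeq0\},\qquad
\text{(D)}\ \ \max\{b^Ty: A^Ty+z=c,\ z\succeq0\}. \tag{1}
$$

We assume throughout that $A\in\mathbb R^{m\times n}$ has full row rank and that both problems are strictly feasible. We also exclude the trivial case $b=0$. The accuracy of a triple with $x,z\succeq0$ is

$$
\operatorname{err}(x,y,z)=\max\{\|b-Ax\|,\ \|c-A^Ty-z\|,\ |c^Tx-b^Ty|\}.
$$

Let $Y^*$ be the optimal set of (D), and let $\operatorname{gap}(y)$ be the optimal value minus $b^Ty$. We fix $\theta\in(0,1]$ such that

$$
\operatorname{dist}(y,Y^*)\le C\operatorname{gap}(y)^\theta\quad\text{for all feasible } y \text{ with } \operatorname{gap}(y)\le1 . \tag{2}
$$

Such a $\theta$ always exists. One may take $\theta=1$ for LP and $\theta=1/2$ under strict complementarity (Remark 3.1).

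At barrier parameter $\mu$, the Schur complement matrix $M$ has norm $\Theta(1/\mu)$. Cai and Toh [7] related this growth to the deterioration of primal feasibility seen in SOCP solvers. They concluded that more accurate directions call for a different linear system. They then constructed a reduced augmented equation, whose condition number is bounded under strict complementarity and primal and dual nondegeneracy. Other remedies include the product-form Cholesky factorization [11], Sturm's factored updates [18] and, for quadratic programs, a spectrally bounded reformulation [4]. Kočvara [15] studies how SDP solvers still fail in practice.

Several rounding error analyses are also available. The stability of SDP directions is examined in [2, 12], and a variable precision method for second order conic feasibility is analyzed in [8]. Two papers of S. Wright are closest to our work. For smooth nonlinear programs, he showed that condensed systems give useful steps until $\mu$ approaches $u$ [22]. His assumptions include strict complementarity and make the solution isolated. For degenerate LP, he showed that the large errors made by a pivot-skipping Cholesky factorization lie in a relatively harmless subspace [21]. Wei [20] also analyzes the LP normal equations and explains the customary stopping tolerance $10^{-8}\approx\sqrt u$.

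If $Y^*$ is not a single point, then $\kappa(M)=\Theta(\mu^{-2})$, and $M$ is numerically singular for $\mu\lesssim\sqrt u$. To our knowledge, no earlier analysis follows the computed iterates from there down to $\mu=O(u)$, even for LP. Nor do we know of one that determines the attainable accuracy when strict complementarity fails.

We do both for the short-step Nesterov-Todd (NT) method [16], started near the central path, with a shift of order $u/\mu$ added to the diagonal of $M$. Such shifts are standard, as is their interpretation as proximal terms [3, 10]. Put

$$
\beta=1\ \text{ if }\theta\ge\tfrac12,\qquad \beta=\frac1{2-2\theta}\ \text{ if }\theta<\tfrac12 .
$$

For each fixed problem and all sufficiently small $u$, we obtain the following accuracies, using working precision only.

| Problem | Without refinement | With final refinement |
|---|---|---|
| LP | $O(u)$ | $O(u)$ |
| Strictly complementary SOCP or SDP | $O(u^{2/3})$ | $O(u)$ |
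| Any problem (1) satisfying (2) | $O(u^{1/(2-\theta)})$ | $O(u^\beta)$ |

No nondegeneracy is assumed. A family of SOCPs shows that both exponents in the last row are sharp for $\theta=1/2,1/4,1/8,\dots$, in the senses stated in section 7. As far as the order in $u$ is concerned, the SCE therefore suffices on a class much larger than that of the conditioning theorem in [7]. It loses accuracy in this sense only when the dual objective fails to grow quadratically.

The mechanism is as follows. When $\mu$ falls below $\sqrt u$, the shift freezes $y$ in the directions along $Y^*$. By then the iterates have almost stopped moving in those directions, so no harm is done. The other directions remain free until $\mu$ reaches the order $u^\beta$.

Section 2 describes the method. Section 3 treats the conditioning of $M$ and the exact iteration, and section 4 bounds the rounding errors of one iteration. Section 5 follows the whole run, and section 6 analyzes the refinement. Lower bounds are proved in section 7, and section 8 concludes.

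## 2 The shifted Schur complement equation

We use the Jordan algebra of $\mathcal K$, normalized so that $a^Tb$ is the trace of $a\circ b$. On a second order cone, with $a=[a^0;\bar a]$, this means

$$
a\circ b=[a^Tb\,;\,a^0\bar b+b^0\bar a]/\sqrt2 .
$$

The identity of this block is $[\sqrt2;0]$, and the eigenvalues of $a$ are $(a^0\pm\|\bar a\|)/\sqrt2$. Let $e$ be the identity of the whole algebra, and let $r=e^Te$. We have $\|a\circ b\|\le\|a\|\|b\|$.

Define $P(a)b=2a\circ(a\circ b)-a^2\circ b$. The following facts are in [9]. For $a\succ0$, $P(a)=P(a^{1/2})^2$ is a positive definite automorphism of $\mathcal K$, with extreme eigenvalues $\lambda_{\min}(a)^2$ and $\lambda_{\max}(a)^2$. Every linear automorphism $H$ of $\mathcal K$ satisfies

$$
P(Ha)=HP(a)H^T,\qquad (Ha)^{-1}=H^{-T}a^{-1}.
$$

The NT scaling point of $x,z\succ0$ is

$$
w=P(x^{1/2})\big(P(x^{1/2})z\big)^{-1/2}. \tag{3}
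$$

It is the unique $w\succ0$ for which $W=P(w)$ maps $z$ to $x$. At a dual feasible point, the NT direction with target $\mu$ solves

$$
A\Delta x=b-Ax,\qquad A^T\Delta y+\Delta z=0,\qquad \Delta x+W\Delta z=\mu z^{-1}-x. \tag{4}
$$

Eliminating $\Delta x$ and $\Delta z$ gives the SCE, whose matrix is $AWA^T$.

Let $(x(\mu),y(\mu),z(\mu))$ be the central path, that is, the strictly feasible solution of $x\circ z=\mu e$. It is bounded for $0<\mu\le\mu_0$. Set

$$
S=P(x(\mu)^{1/2}),\qquad A_\mu=AS/\mu,\qquad T=(A_\mu A_\mu^T)^{-1/2},\qquad U=TA_\mu .
$$

Then $UU^T=I$ and $\|S^{-1}\|=O(1/\mu)$. Also $\|S\|=\Theta(1)$, because $b\ne0$. The *coordinates at $\mu$* of a triple $(x,y,z)$ are

$$
\xi=S^{-1}x,\qquad \eta=T^{-1}(y-y(\mu)),\qquad \zeta=Sz/\mu,\qquad s=(\xi-e,\ \zeta-e).
$$

They satisfy

$$
T(b-Ax)/\mu=-U(\xi-e),\qquad\text{and}\qquad \zeta-e=-U^T\eta\ \text{ if } z=c-A^Ty. \tag{5}
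$$

Let $\rho$ and $\gamma_0$ be the absolute constants of Lemma 3.2 below. Fix $0<\gamma\le\gamma_0/\sqrt r$, and put $\mu_k=(1-\gamma)^k\mu_0$. Fix a dual feasible triple whose coordinates at $\mu_0$ satisfy $\|s\|\le\rho/8$. The method starts from the rounded values $x_0,y_0$ of this triple and the computed value $z_0$ of $c-A^Ty_0$.

**Shifted SCE approach.** For $k=1,2,\dots$, let $\mu=\mu_k$ and $(x,y,z)=(x_{k-1},y_{k-1},z_{k-1})$.

(i) Compute a scaling factor $G$ with $GG^T\approx W$, as in section 4.1. Compute $\lambda=G^Tz$ and $p=\mu\lambda^{-1}-\lambda$.

(ii) Form $M=AGG^TA^T$ and $\delta=Ku\|A\|_F^2\|G\|_F^2$. Compute the Cholesky factor of $M+\delta I$.

(iii) Solve $(M+\delta I)\Delta y=b-Ax-A(Gp)$.

(iv) Set $x_k=x+G\big(p+G^T(A^T\Delta y)\big)$, $\ y_k=y+\Delta y$ and $z_k=c-A^Ty_k$.

Each arithmetic operation, and the storage of each datum, has relative error at most $u$. Overflow and underflow are excluded. We use the standard bounds of [14, Chapters 3 and 10], which hold with some $K_0\ge1$ that is polynomial in $n$:

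- A product with $A$, $G$ or a transpose has error at most $K_0u$ times the Frobenius norm of the matrix times the norm of the vector.
- The error in forming $M$ is at most $K_0u\|A\|_F^2\|G\|_F^2$.
- Cholesky factorization succeeds if the smallest eigenvalue exceeds $K_0u$ times the norm. Each subsequent solve has relative backward error at most $K_0u$.

We fix $K\ge64K_0$, so that step (ii) succeeds for small $u$. In the analysis, $M$ denotes the exact product $AGG^TA^T$ for the stored $G$. Let $h$ be the computed solution for a right-hand side $\hat b$, and let $\hat t$ be the computed value of $G^T(A^Th)$. Adding the bounds above gives

$$
(M+\delta I+E)h=\hat b,\quad \|E\|\le\delta/8,\qquad
\hat b-AG\hat t=\delta(h+f),\quad \|f\|\le\|h\|/8 . \tag{6}
$$

## 3 Conditioning of $M$ and the exact iteration

### 3.1 The small eigenvalues of $M$

On the central path $AWA^T=\mu T^{-2}$, so we study $T$.

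**Lemma 3.1** *As $\mu\downarrow0$, the quantities $y(\mu)$, $U$ and $T$ converge. Let $T_0=\lim T$, and let $\Pi$ be the orthogonal projector onto $\ker T_0$. For $0<\mu\le\mu_0$ the following hold.*

*(a) $\|\Pi T\|=O(\mu^\theta)$.*

*(b) $\|v\|\le C\|Tv\|+2\|\Pi v\|$ for every $v$.*

*(c) If $g=\omega(h+f)+v$ with $\omega>0$ and $\|f\|\le\|h\|/8$, then*

$$
\|g\|+\omega\|h\|\le C\big(\|Tg\|+\omega\|\Pi h\|+\|v\|\big).
$$

**Proof.** Let $\|\eta\|\le1$. By (5), $y=y(\mu)+T\eta$ is feasible, and

$$
\operatorname{gap}(y)\le x(\mu)^T(c-A^Ty)=\mu\, e^T(e-U^T\eta)\le2r\mu . \tag{7}
$$

The level sets of (D) are bounded, so $T$ is bounded. The entries of $y(\mu)$, $T$ and $U$ are now bounded semialgebraic functions of $\mu$, and such functions have limits at $0$ [6]. (Algebraic arguments of this kind were applied to the central path in [13].)

(a) For $y^*\in Y^*$, the coordinate $\zeta^*$ of its slack $z^*$ lies in $\mathcal K$, and $e^T\zeta^*=x(\mu)^Tz^*/\mu\le r$. Hence $\|\zeta^*\|\le r$. By (5), the difference of two points of $Y^*$ has the form $Ta$ with $\|a\|\le2r$. Since $\Pi T\to0$, it follows that $\Pi$ is constant on $Y^*$. Therefore

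$$
\|\Pi T\eta\|\le\operatorname{dist}(y(\mu)+T\eta,Y^*)+\operatorname{dist}(y(\mu),Y^*),
$$

and (a) follows from (2) and (7).

(b) We have $\|v\|\le C\|T_0v\|+\|\Pi v\|$, and $C\|T-T_0\|\le1/2$ for small $\mu$. For the remaining $\mu$, the matrix $T^{-1}$ is bounded.

(c) Applying (b) to $g-v$ gives

$$
\tfrac78\omega\|h\|\le C(\|Tg\|+\|v\|)+2\omega\|\Pi h\|+\tfrac14\omega\|h\|.
$$

This bounds $\omega\|h\|$, and hence $\|g\|$. □

**Remark 3.1** (a) The Łojasiewicz inequality [6] gives (2) for some $\theta>0$. Hoffman's bound gives $\theta=1$ for LP. For SDP, Sturm [17] bounds $\theta$ in terms of the singularity degree.

(b) Strict complementarity means that $x^*+z^*\succ0$ for some optimal pair. It is known to give $\theta=1/2$, and we recall why. We have $\operatorname{gap}(y)=x^{*T}z$. On a bounded part of $\mathcal K$, the distance from $z$ to the face $\mathcal K\cap\{x^*\}^\perp$ is $O(\sqrt{x^{*T}z})$. The dual affine space meets the relative interior of this face at $z^*$. By bounded linear regularity [5], the distance from a feasible $z$ to the intersection of the two sets is therefore also $O(\sqrt{x^{*T}z})$.

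(c) Since $A_\mu e=b/\mu$, on the central path $AWA^T\succeq bb^T/(r\mu)$. If $Y^*$ is not a single point, the proof of (a) shows that $T_0\ne0$. In that case $\kappa(AWA^T)=\Theta(\mu^{-2})$.

### 3.2 Convergence of the exact iterates

Let $\mathcal W=\mathcal W(s)$ be the NT scaling matrix of the pair $(\xi,\zeta)$. It equals $\mu S^{-1}WS^{-1}$. In coordinates at the target $\mu$, the full step (4) leads to the point $(\xi^\circ,\eta^\circ,\zeta^\circ)$ determined by

$$
U(\xi^\circ-e)=0,\qquad \zeta^\circ-e=-U^T\eta^\circ,\qquad \xi^\circ+\mathcal W\zeta^\circ=\xi+\zeta^{-1}. \tag{8}
$$

We use (8) to define $\Phi(s)=(\xi^\circ-e,\zeta^\circ-e)$ for every $\|s\|<1$, whether or not $s$ comes from a feasible point.

**Lemma 3.2** *There are absolute constants $\rho,\gamma_0\in(0,1/4]$ with the following properties.*

*(a) On the ball $\|s\|\le\rho$, we have $\|\mathcal W-I\|\le1/100$, and $\Phi$ has Lipschitz constant at most $1/40$. Moreover $\Phi(0)=0$.*

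*(b) If $\gamma\le\gamma_0/\sqrt r$, the affine map taking $s$ at $\mu$ to $s$ at $(1-\gamma)\mu$ has Lipschitz constant at most $2$. It sends $0$ to a point of norm at most $\rho/4$.*

**Proof.** (a) Put $q(s)=\xi+\zeta^{-1}-e-\mathcal We$. Expand (3) for the pair $(\xi,\zeta)$ by the binomial series. This gives $w=e+(\xi-\zeta)/2+\cdots$, a series of Jordan monomials in $\xi-e$ and $\zeta-e$. Since $\|a\circ b\|\le\|a\|\|b\|$, it has a convergent scalar majorant that does not depend on $\mathcal K$. As $\mathcal We=w^2$, the series for $q$ has no constant or linear term. So for a small absolute $\rho$ and $\|s\|,\|s'\|\le\rho$,

$$
\|q(s)-q(s')\|\le\frac{\|s-s'\|}{100},\qquad
\|\mathcal W(s)-\mathcal W(s')\|\le\frac{\|s-s'\|}{100\rho}.
$$

The last equation of (8) reads

$$
(\xi^\circ-e)+(\zeta^\circ-e)=q(s)+(I-\mathcal W)(\zeta^\circ-e).
$$

The two terms on the left lie in the orthogonal subspaces $\ker U$ and $\operatorname{range}U^T$. Thus $\|\Phi(s)\|\le\|s\|/99$. Subtracting the equations for $s$ and $s'$ gives

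$$
\|\Phi(s)-\Phi(s')\|\le\tfrac2{100}\|s-s'\|+\tfrac1{100}\|\Phi(s)-\Phi(s')\| ,
$$

which proves (a).

(b) Let $t=1/(1-\gamma)$, let $S'$ be the value of $S$ at $(1-\gamma)\mu$, and let $L=S'^{-1}S$. The change of coordinates is $(\xi,\zeta)\mapsto(L\xi,\,tL^{-T}\zeta)$. It sends $(e,e)$ to $(a,ta^{-1})$, where $a=Le$.

Both central points are feasible, so $(a-e)^T(ta^{-1}-e)=0$. In terms of the eigenvalues $a_i$ of $a$, this says

$$
\sum_i(a_i-\sqrt t)^2/a_i=r(\sqrt t-1)^2 .
$$

Hence $\|a-e\|$ and $\|ta^{-1}-e\|$ are at most an absolute multiple of $\gamma_0$. Since $LL^T=P(a)$, we have $\|L\|=\max a_i$ and $\|L^{-1}\|=1/\min a_i$. It remains to take $\gamma_0$ small. □

Let $\tilde y_k$ be the dual iterates of the method in exact arithmetic with $\delta=0$. Let $\tilde s_k$ and $\tilde\eta_k$ be the coordinates of the exact iterates at $\mu_k$.

**Lemma 3.3** *We have $\|\tilde s_k\|\le\rho/8$ for all $k$, and the sequence $\tilde y_k$ converges.*

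**Proof.** By Lemma 3.2, $\tilde s_k=\Psi_k(\tilde s_{k-1})$, where $\Psi_k$ maps the ball of radius $\rho/8$ into itself with Lipschitz constant $1/20$. The map $\Psi_k$ depends on $k$ only through $U$ and $L$, and it does so continuously. Both matrices converge, being bounded and semialgebraic in $\mu$, and $L^{-1}$ is bounded. So $\Psi_k$ converges uniformly to a contraction, with fixed point $s_\infty$ say. Then

$$
\|\tilde s_k-s_\infty\|\le\|\tilde s_{k-1}-s_\infty\|/20+\|\Psi_k(s_\infty)-s_\infty\|,
$$

whence $\tilde s_k\to s_\infty$. By (5), $\tilde\eta_k$ converges, and so does $\tilde y_k=y(\mu_k)+T\tilde\eta_k$. □

## 4 Rounding errors in one iteration

In this section $\mu=\mu_k$, and $(x,y,z)$ is the computed iterate $k-1$. We assume that its coordinates at $\mu$ satisfy $\|s\|\le\rho$. Then all eigenvalues of $x$ and $z$ lie in $[c_0\mu,C]$, and $\lambda_{\max}(w)/\lambda_{\min}(w)=O(1/\mu)$. We put

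$$
\varepsilon=u/\mu,\qquad \sigma=u/\mu^2 .
$$

We assume that $\varepsilon$ is small. The number $\sigma$ may be very large.

### 4.1 Computing the scaling factor

The matrix $G$ is block diagonal. On a half-line, $G=\sqrt{x/z}$.

On a second order cone, let $J=\operatorname{diag}(1,-I)$, $\det a=a^TJa/2$ and $D_a=\sqrt{\det a}$. We evaluate the usual formulas

$$
w=\frac{x+(D_x/D_z)Jz}{\sqrt{2D_xD_z+x^Tz}},\qquad
v=\frac{w+D_we}{\sqrt{e^Tw+2D_w}},\qquad G=vv^T-(\det v)J.
$$

In exact arithmetic $v=w^{1/2}$ and $G=P(v)$.

On a semidefinite block we follow [19]. We compute Cholesky factors $L_x,L_z$ of the two matrices $X,Z$, and a backward stable singular value decomposition $L_z^TL_x=V_1\Sigma V_2^T$. Then $G$ is the map $Y\mapsto RYR^T$ with $R=L_xV_2\Sigma^{-1/2}$.

**Lemma 4.1** *The computed factor satisfies*

$$
G=\mu^{-1/2}SH\,(I+O(\varepsilon)), \tag{9}
$$

*where $H$ is an automorphism of $\mathcal K$ with $HH^T=\mathcal W$.*

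**Proof.** It suffices to find, on each block, an automorphism $G_1$ such that

$$
G=G_1(I+O(\varepsilon))\qquad\text{and}\qquad a:=G_1^{-1}w=e+O(\varepsilon).
$$

Indeed, $G_0=G_1P(a^{1/2})$ then satisfies $G_0G_0^T=W$, and we take $H=\sqrt\mu\,S^{-1}G_0$. The case of a half-line is clear.

On a second order cone, $\det x$, $\det z$ and $x^Tz=\Theta(\mu)$ are computed with relative error $O(\varepsilon)$. The computed point $\hat w$ is therefore a combination of $x\succ0$ and $Jz\succ0$ whose positive coefficients have relative error $O(\varepsilon)$, plus a vector of norm $O(u\|w\|)=O(\varepsilon\lambda_{\min}(w))$. So

$$
(1-C\varepsilon)w\preceq\hat w\preceq(1+C\varepsilon)w .
$$

In the same way, the computed $v$ equals $v_1+O(u\|v_1\|)$, where $v_1$ is a combination of $\hat w$ and $e$. The eigenvalues of $v_1$ agree with those of $\hat w^{1/2}$ to relative error $O(\varepsilon)$, and the two elements have the same Jordan frame. Hence the last display also holds with $v_1^2$ in place of $\hat w$. For $G_1=P(v_1)$ this gives $a=e+O(\varepsilon)$. Finally, $G=G_1+O(u\|G_1\|)$ and $\kappa(G_1)=O(1/\mu)$.

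On a semidefinite block, take $G_1=G$. The backward error of Cholesky factorization gives $X=L_x(I+O(\varepsilon))L_x^T$, and likewise for $Z$. For exactly orthogonal $V_1,V_2$ we have

$$
L_z^TL_x=V_1\Sigma V_2^T+O(u),\qquad R=L_x\big(V_2+O(u/\sqrt\mu)\big)\Sigma^{-1/2},
$$

and the diagonal entries of $\Sigma$ are $\Theta(\sqrt\mu)$. It follows that $R^{-1}XR^{-T}$ and $R^TZR$ both equal $\Sigma+O(\varepsilon\sqrt\mu)$. The element $a$ is the scaling point of this pair. The scaling point is smooth, is unchanged when both arguments are divided by $\sqrt\mu$, and equals $e$ when they coincide. Thus $a=e+O(\varepsilon)$. □

### 4.2 The computed step

Let $(\xi^+,\eta^+,\zeta^+)$ be the coordinates at $\mu$ of the computed iterate $k$. We compare them with the exact step (8) from $s$, and write

$$
a=\eta^+-\eta^\circ,\qquad N=1+\|a\|,\qquad h=y_k-y,\qquad g=(b-Ax_k)/\mu .
$$

**Lemma 4.2** *Iteration $k$ is completed, $\delta/\mu=\Theta(\sigma)$, and*

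$$
\zeta^+-\zeta^\circ=-U^Ta+O(\varepsilon N),\qquad \xi^+-\xi^\circ=\mathcal WU^Ta+O(\varepsilon N), \tag{10}
$$

$$
g=(\delta/\mu)(h+f)+O(\varepsilon N),\qquad \|f\|\le\|h\|/8 . \tag{11}
$$

**Proof.** By (9), $\|G\|=\Theta(\mu^{-1/2})$, which gives the order of $\delta$. The element $v=H^T\zeta$ has eigenvalues $\Theta(1)$, and it satisfies $Hv=\xi$ and $Hv^{-1}=\zeta^{-1}$. Step (i) produces

$$
\lambda=\sqrt\mu\,(v+O(\varepsilon)),\qquad p=\sqrt\mu\,(v^{-1}-v+O(\varepsilon)).
$$

A relative error $O(ku)=O(\varepsilon)$ in the stored $\mu_k$ is absorbed here. The factorization succeeds by the choice of $K$.

The vector $z=O(1)$ is the computed value of $c-A^Ty$, and $A^T$ is injective. Hence $y=O(1)$, $\zeta-e=-U^T\eta+O(\varepsilon)$ and $\eta=O(1)$. Similarly $y_k=y(\mu)+T\eta^+=O(N)$ and $\zeta^+-e=-U^T\eta^++O(\varepsilon N)$. This proves the first relation in (10). It also gives

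$$
\Delta y=h+O(uN)=O(N),\qquad A_\mu^T\Delta y=\zeta-\zeta^++O(\varepsilon N).
$$

By (9), the computed value of $p+G^T(A^T\Delta y)$ is

$$
t=\sqrt\mu\,\big(v^{-1}-v+H^T(\zeta-\zeta^+)+O(\varepsilon N)\big)=O(\sqrt\mu\,N).
$$

Thus $x_k=x+Gt+O(uN)$. Multiplying by $S^{-1}$, and using (9) and $\mathcal W\zeta=\xi$, we obtain

$$
\xi^+=\xi+\zeta^{-1}-\mathcal W\zeta^++O(\varepsilon N).
$$

Subtracting (8) proves the second relation in (10).

Since $\|G\|\|p\|=O(1)$, the computed right-hand side in step (iii) is $b-Ax-AGp+O(u)$. By (6),

$$
b-Ax_k=\delta(\Delta y+f)+O(uN),\qquad \|f\|\le\|\Delta y\|/8 .
$$

Replacing $\Delta y$ by $h$, and adjusting $f$ accordingly, changes the right side by $O(\delta uN)=O(uN)$. This proves (11). □

**Remark 4.1** The parentheses in step (iv) matter. Multiplying $A^T\Delta y$ by an explicitly formed $W$ could put an error of size $u\|\Delta y\|/\mu$ into the smallest eigenvalues of $x_k$.

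## 5 The computed iterates and the deterioration of primal feasibility

Let $s_k$ be the coordinates at $\mu_k$ of the computed iterate $k$. Put

$$
d_k=\|s_k-\tilde s_k\|,\qquad \varepsilon_k=\frac u{\mu_k},\qquad \sigma_k=\frac u{\mu_k^2},\qquad
\chi_k=\frac1{\sigma_k}+\mu_k^\theta+\sigma_k\mu_k^{2\theta}+\varepsilon_k .
$$

If $d_k\le\rho/4$ and $\varepsilon_k$ is small, then (5) gives

$$
\|y_k-\tilde y_k\|\le C(d_k+\varepsilon_k). \tag{12}
$$

The next lemma contains two recurrences for $d_k$. The first is useful while $\sigma_k$ is bounded. The second takes over when $\sigma_k$ is large, that is, when $M$ may be numerically singular.

**Lemma 5.1** *There are constants $C_*\ge1$ and $\chi_*>0$ such that the following holds. If $d_{k-1}\le\rho/4$ and $\varepsilon_k\le\chi_*$, then iteration $k$ is completed, and:*

*(a) We have*
$$
d_k\le(1+C_*\sqrt{\sigma_k})\,d_{k-1}+C_*\sqrt{\sigma_k}\,\|\tilde y_k-\tilde y_{k-1}\|+C_*(1+\sqrt{\sigma_k})\,\varepsilon_k .
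$$

*(b) If $\chi_k\le\chi_*$, then*
$$
d_k\le\tfrac12d_{k-1}+C_*\big(\|y_{k-1}-\tilde y_k\|+\chi_k\big).
$$

*(c) If $d_k\le\rho/4$, then*
$$
\|y_k-y_{k-1}\|\le C_*(1/\sigma_k+\mu_k^\theta),\qquad \|b-Ax_k\|\le C_*(\mu_k+u\mu_k^{\theta-1}).
$$

**Proof.** By Lemmas 3.2 and 3.3, the coordinates of iterate $k-1$ at $\mu_k$ have norm at most $\rho/4+2(3\rho/8)=\rho$. So section 4 applies, and we use its notation. Lemma 3.2 gives $\|\Phi(s)-\tilde s_k\|\le d_{k-1}/20$. Together with (10), this yields

$$
\|\eta^\circ-\tilde\eta_k\|\le d_{k-1}/20,\qquad d_k\le d_{k-1}/20+2\|a\|+C\varepsilon . \tag{13}
$$

Put $B=U\mathcal WU^T$, so that $\|B-I\|\le1/100$. By (5) and (10),

$$
Tg=-Ba+O(\varepsilon N). \tag{14}
$$

(a) Let $h^\circ=y(\mu)+T\eta^\circ-y$, so that $Ta=h-h^\circ$. Taking the inner product of (14) with $a$ and using (11), we get

$$
a^TBa=-(\delta/\mu)(h-h^\circ)^T(h+f)+O(\varepsilon N\|a\|).
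$$

Now

$$
(h-h^\circ)^T(h+f)\ge\tfrac78\|h\|^2-\tfrac98\|h\|\|h^\circ\|\ge-\tfrac12\|h^\circ\|^2 .
$$

Since $\varepsilon$ is small, it follows that $\|a\|\le C\sqrt\sigma\|h^\circ\|+C\varepsilon$. By (12) and (13),

$$
\|h^\circ\|\le\|\tilde y_k-\tilde y_{k-1}\|+C(d_{k-1}+\varepsilon).
$$

Substitution in (13) proves (a).

(c) We have $h=T(\eta^+-\eta)$, so $\|\Pi h\|\le CN\mu^\theta$ by Lemma 3.1(a). Also $\|Tg\|=O(N)$ by (14). Lemma 3.1(c), applied to (11), now gives

$$
\|g\|+\sigma\|h\|\le CN(1+\sigma\mu^\theta). \tag{15}
$$

This holds without any assumption on $d_k$. If $d_k\le\rho/4$, then $N=O(1)$ by (10), and (c) follows.

(b) Apply Lemma 3.1(b) to $\eta^+-\tilde\eta_k$, whose image under $T$ is $y_k-\tilde y_k$. In view of (13),

$$
\|a\|\le C\big(\|y_{k-1}-\tilde y_k\|+\|h\|\big)+2\|\Pi a\|+\tfrac3{20}d_{k-1}.
$$

By (15), $\|h\|\le CN\chi_k$. By (14), Lemma 3.1(a) and (15),

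$$
\|\Pi a\|\le\tfrac1{100}\|a\|+\|\Pi T\|\|g\|+C\varepsilon N\le\tfrac1{100}\|a\|+CN\chi_k .
$$

Recall that $N=1+\|a\|$. For small $\chi_*$, the multiples of $\|a\|$ can be moved to the left, which gives

$$
\|a\|\le d_{k-1}/5+C(\|y_{k-1}-\tilde y_k\|+\chi_k).
$$

Now (13) proves (b). □

**Theorem 5.1** *Let (1) satisfy the assumptions of section 1, including (2), and run the shifted SCE approach as in section 2. For every $\tau\in(0,\rho/4]$ there are $C_1,u_0>0$ with the following property. If $u\le u_0$, then every iteration $k\ge1$ with $\mu_k\ge C_1u^\beta$ is completed, and $d_k\le\tau$. Moreover $x_k,z_k\succ0$, and*

$$
x_k^Tz_k=\Theta(\mu_k),\qquad \|c-A^Ty_k-z_k\|=O(u),\qquad \|b-Ax_k\|=O\big(\mu_k+u\mu_k^{\theta-1}\big). \tag{16}
$$

*In particular, some iterate has $\operatorname{err}=O(u^{1/(2-\theta)})$.*

**Proof.** Put $\tau'=\min\{\chi_*,\tau/(4C_*)\}$ and $\sigma_*=3C_*/(\gamma\tau')$. By the definition of $\beta$, we can choose $C_1$ so that $\mu_k\ge C_1u^\beta$ implies

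$$
\varepsilon_k+\sigma_k\mu_k^{2\theta}=u/\mu_k+u/\mu_k^{2-2\theta}\le\tau'/3 .
$$

Let $k_1$ be the last index with $\sigma_k\le\sigma_*$. Then $k_1\to\infty$ as $u\to0$. Since $\beta>1/2$, we also have $\mu_{k_1}\ge C_1u^\beta$ for small $u$.

*The iterations $k\le k_1$.* Here $\sqrt{\sigma_k}\le\sqrt{\sigma_*}(1-\gamma)^{k_1-k}$ and $\varepsilon_k=\sqrt{u\sigma_k}$. As long as the preceding $d_j$ are at most $\rho/4$, Lemma 5.1(a) gives

$$
d_k\le \exp\!\Big(\frac{C_*\sqrt{\sigma_*}}{\gamma}\Big)\Big[d_0+C_*\sqrt{\sigma_*}\sum_{j=1}^{k_1}(1-\gamma)^{k_1-j}\Big(\|\tilde y_j-\tilde y_{j-1}\|+(1+\sqrt{\sigma_*})\sqrt u\Big)\Big].
$$

We have $d_0=O(u)$, and $\|\tilde y_j-\tilde y_{j-1}\|\to0$ by Lemma 3.3. The right side therefore tends to $0$ as $u\to0$. By induction, these iterations are completed for small $u$, and $\max_{k\le k_1}d_k\to0$.

*The iterations $k>k_1$ with $\mu_k\ge C_1u^\beta$.* For small $u$ we have $\chi_k\le\tau'$. Suppose that $d_j\le\tau$ for all $j<k$. By Lemma 5.1(c),

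$$
\|y_{k-1}-\tilde y_k\|\le\|y_{k_1}-\tilde y_{k_1}\|+\sup_{j\ge k_1}\|\tilde y_j-\tilde y_{k_1}\|+C_*\sum_{j>k_1}\mu_j^\theta+C_*\sum_{j>k_1}\frac1{\sigma_j}.
$$

The first three terms tend to $0$ with $u$, by (12), Lemma 3.3 and the geometric decay of $\mu_j$. The last term is at most $C_*/(\gamma\sigma_*)=\tau'/3$. So the left side is at most $\tau'$ for small $u$, uniformly in $k$. Lemma 5.1(b) gives $d_k\le\tau/2+2C_*\tau'\le\tau$, which completes the induction.

Since $\|s_k\|\le3\rho/8$, the iterates are bounded and interior, and $x_k^Tz_k=\Theta(\mu_k)$. The rest of (16) follows from step (iv) and Lemma 5.1(c). Finally,

$$
c^Tx-b^Ty=x^Tz+x^T(c-A^Ty-z)-y^T(b-Ax).
$$

As $1/(2-\theta)\le\beta$, the last iterate with $\mu_k\ge C_1u^{1/(2-\theta)}$ has the stated accuracy. □

**Remark 5.1** For $\theta<1$, the bound on $\|b-Ax_k\|$ first falls with $\mu_k$ and then rises, as do the infeasibility curves reported in [7]. The iterates nevertheless stay close to the central path during the rise. The next section makes use of this.

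## 6 Recovering primal feasibility

After iteration $k$, we keep $y_k$, $z_k$, $G$ and the Cholesky factor, and correct only $x_k$. Let $j_*=\lceil\log_2(1/u)\rceil$.

**Primal refinement.** Set $t_0=0$. For $j=0,\dots,j_*-1$, solve

$$
(M+\delta I)h_j=b-A(x_k+Gt_j),
$$

and set $t_{j+1}=t_j+G^T(A^Th_j)$. Return $\hat x=x_k+Gt_{j_*}$.

This is ordinary iterative refinement in working precision. The corrections are summed in the scaled space, so that the errors made in storing $x$ do not accumulate.

**Theorem 6.1** *Under the assumptions of Theorem 5.1, there are $C_2,u_0>0$ with the following property. If $u\le u_0$ and $C_2u^\beta\le\mu_k\le\sqrt u/j_*^2$, then the computed $\hat x$ satisfies $\hat x\succ0$ and*

$$
\operatorname{err}(\hat x,y_k,z_k)=O(\mu_k).
$$

*Thus accuracy $O(u^\beta)$ is attained with $O(\gamma^{-1}\log(1/u))$ Cholesky factorizations and $j_*$ further solves.*

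**Proof.** Apply Theorem 5.1 with $\tau=\rho/4$. Write $\mu=\mu_k$ and $\omega=\sqrt\sigma\,\mu^\theta$. By taking $C_2\ge C_1$ large, we can make $\omega$ and $\varepsilon$ as small as we wish. The constants below do not depend on $C_2$. Define the exact quantities

$$
g_j=\big(b-A(x_k+Gt_j)\big)/\mu,\qquad \pi_j=(1+\|g_j\|)/\sqrt\sigma .
$$

By (16), $\|g_0\|\le C(1+\sigma\mu^\theta)$. By (9), there is $c_1>0$ such that $\|t\|\le c_1\sqrt\mu$ implies $\|S^{-1}(x_k+Gt)-e\|\le1/2$. We show by induction that, for a suitable $C_3$,

$$
\|t_j\|\le c_1\sqrt\mu,\qquad \|g_j\|\le2C_3+2^{-j}\|g_0\| . \tag{17}
$$

Suppose that (17) holds up to some index $j<j_*$. The computed right-hand side is $\hat b=\mu g_j+O(u)$. By (6),

$$
\|G^TA^Th_j\|^2+\tfrac78\delta\|h_j\|^2\le\|h_j\|\|\hat b\|,
$$

and therefore $\|G^TA^Th_j\|\le\|\hat b\|/\sqrt\delta\le C\sqrt\mu\,\pi_j$. By (9), $\|T^{-1}h_j\|=\|A_\mu^Th_j\|\le C\pi_j$. Consequently

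$$
\|h_j\|\le C\pi_j,\qquad \|\Pi h_j\|\le C\mu^\theta\pi_j,\qquad \|t_{j+1}-t_j\|\le C\sqrt\mu\,(\pi_j+u).
$$

The same bounds hold for the earlier indices. Since $\sqrt\sigma\ge j_*^2$, the induction hypothesis gives $\sum_{i\le j}\pi_i\le C(1/j_*+\omega)$. Hence $\|t_{j+1}\|\le c_1\sqrt\mu$ if $C_2$ is large and $u$ is small.

It now follows from (5) that $\|Tg_{j+1}\|\le1/2$. From (6),

$$
g_{j+1}=(\delta/\mu)(h_j+f)+O(\varepsilon),\qquad \|f\|\le\|h_j\|/8 .
$$

Lemma 3.1(c) gives

$$
\|g_{j+1}\|\le C(1+\sigma\mu^\theta\pi_j)=C\big(1+\omega(1+\|g_j\|)\big),
$$

with $C$ independent of $C_3$. Taking $C_3=C+1/2$, and then $C_2$ so large that $C\omega\le1/2$, completes the induction.

Since $2^{-j_*}\sigma\le u\sigma=\varepsilon^2$, we conclude that $\|g_{j_*}\|=O(1)$. The computed output is $\hat x=x_k+Gt_{j_*}+O(u)$. So $\|b-A\hat x\|=O(\mu)$ and $\|S^{-1}\hat x-e\|\le1/2+O(\varepsilon)<1$. The latter inequality gives $\hat x\succ0$ and $\hat x^Tz_k=O(\mu)$. □

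Combining the two theorems with Remark 3.1 gives the following.

**Corollary 6.1** *Under the assumptions of Theorem 5.1, and for sufficiently small $u$, the shifted SCE approach attains accuracy $O(u)$ on an LP. With primal refinement, it attains accuracy $O(u)$ on any SOCP or SDP that has a strictly complementary solution. Neither statement requires nondegeneracy or uniqueness of the solution.*

**Remark 6.1** (a) The iteration itself does not use $\theta$, $C_1$ or $C_2$. If they are unknown, one can refine a copy of every iterate and retain the best result.

(b) The corollary does not conflict with the experiments in [7]. Those use long steps, and some use ill-conditioned matrices $A$. Our constants depend on the data and may be large.

## 7 Limits of the SCE approach

We use a chain of quadratic inequalities, the standard example for Hölder error bounds (cf. [17]). Fix $d\ge1$, and consider

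$$
\max\ -\phi_0\quad\text{s.t.}\quad Z_j=\begin{bmatrix}\phi_{j-1}&\phi_j\\ \phi_j&1\end{bmatrix}\succeq0\ \ (j=1,\dots,d),\qquad \phi_d\ge0 . \tag{18}
$$

Each $2\times2$ constraint is a three-dimensional second order cone constraint. We write (18) in the form (D) by setting $\phi=Q^Ty$, where $Q$ is orthogonal and its first column $-b$ has no zero entry.

The primal variables are matrices $X_j\succeq0$ and a scalar $x_{\rm lin}\ge0$. Their constraints are equivalent to

$$
(X_1)_{11}=1,\qquad (X_{j+1})_{11}+2(X_j)_{12}=0\ \ (j<d),\qquad x_{\rm lin}+2(X_d)_{12}=0 .
$$

Both problems are strictly feasible, and $A$ has full row rank. Feasible points satisfy $0\le\phi_j\le\phi_0^{2^{-j}}$, so (2) holds with $\theta=2^{-d}$. Here $\beta=1/(2-2\theta)$. Since $c\in\mathcal K$, we always have $\operatorname{err}\ge\phi_0$.

The substitution $\mu\mapsto t\mu$, $\phi_j\mapsto t^{2^{-j}}\phi_j$ changes the function $\phi_0/\mu-\sum_j\log\det Z_j-\log\phi_d$ only by a constant. Hence $\phi_j(\mu)=a_j\mu^{2^{-j}}$ with $a_j>0$. On the central path, therefore,

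$$
(X_d)_{11}=\Theta(\mu^{1-2\theta}),\qquad (X_d)_{22}=\Theta(\mu),\qquad x_{\rm lin}=\Theta(\mu^{1-\theta}). \tag{19}
$$

We first show that the deterioration allowed by (16) does occur.

**Theorem 7.1** *Apply the shifted SCE approach to (18). There are $C_1,c_0,u_0>0$ such that, for $u\le u_0$ and any rounding errors, every iterate with $C_1u^\beta\le\mu_k\le c_0$ satisfies*

$$
\|b-Ax_k\|\ge c_0u\mu_k^{\theta-1},\qquad \operatorname{err}(x_k,y_k,z_k)\ge c_0u^{1/(2-\theta)} .
$$

**Proof.** The last component of $z_k$ is $a_d\mu_k^\theta$ times the last component of its coordinate $\zeta$. For the exact iterates, the latter converges to a positive limit, by the proof of Lemma 3.3. Apply Theorem 5.1 with $\tau$ small compared with $\gamma\theta$. For large $k$, the last components of $z_{k-1}$ and $z_k$ then differ by at least $c_0\mu_k^\theta$. Hence $\|y_k-y_{k-1}\|\ge c_0\mu_k^\theta-O(u)$.

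By (11), $\|b-Ax_k\|\ge c_0u\mu_k^{\theta-1}-O(u)$, and the last term is absorbed for small $\mu_k$. Also $\phi_0\ge a_0\mu_k/2-O(u)\ge c_0\mu_k$ if $C_1$ is large. Finally, $\max\{\mu_k,u\mu_k^{\theta-1}\}\ge u^{1/(2-\theta)}$. □

The exponent $\beta$ is not an artifact of short steps or of the shift. To see this, fix $\Lambda\ge1$ and $\mu_0$. Consider any method that generates $(x_k,y_k,\mu_k)$, $k=0,\dots,\ell$, with $z_k=c-A^Ty_k$, by steps of the form

$$
\begin{aligned}
(AW_kA^T+\delta_kI)\Delta y&=\alpha_k(b-Ax_{k-1})-Aq_k,\\
x_k=x_{k-1}+q_k+W_kA^T\Delta y,&\qquad y_k=y_{k-1}+\alpha_k'\Delta y .
\end{aligned} \tag{20}
$$

The method may choose adaptively any vector $q_k$, any scalars $\delta_k\ge0$, $\alpha_k\in[0,1]$ and $|\alpha_k'|\le\Lambda$, and any symmetric $W_k\succeq P(x(\mu_k))/(\Lambda\mu_k)$. Damped predictor and corrector steps, centering steps and the refinement steps of section 6 all have this form. We call a run *path-following* if

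$$
\Lambda^{-1}x(\mu_k)\preceq x_k\preceq\Lambda x(\mu_k),\qquad
\Lambda^{-1}z(\mu_k)\preceq z_k\preceq\Lambda z(\mu_k),\qquad
\Lambda^{-1}\mu_{k-1}\le\mu_k\le\mu_{k-1}. \tag{21}
$$

**Theorem 7.2** *Apply such a method to (18). Suppose that all operations are exact, except that each diagonal entry of $AW_kA^T$ is stored with a relative error of at most $u$. These errors can be chosen so that every path-following run of $\ell\ge1$ steps has*

$$
\operatorname{err}(x_\ell,y_\ell,z_\ell)\ge c_0\,(u/\ell)^{\beta},
$$

*where $c_0>0$ depends only on the problem, $\Lambda$ and $\mu_0$.*

**Proof.** As in Remark 3.1(c), $AW_kA^T\succeq bb^T/(\Lambda r\mu_k)$. So every diagonal entry is at least $c_0/\mu_k$. Choose the errors so that each diagonal entry increases by $u$ times the smallest one. The step is then (20) with a total shift $\delta\ge c_0u/\mu_k$, and hence

$$
b-Ax_k=(1-\alpha_k)(b-Ax_{k-1})+\delta\Delta y .
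$$

The last component of $Q^T(b-Ax)$ is $x_{\rm lin}+2(X_d)_{12}$. By (19), (21) and $(X_d)_{12}^2\le(X_d)_{11}(X_d)_{22}$, it is $O(\mu_k^{1-\theta})$ at both $x_{k-1}$ and $x_k$. Let $\psi_k$ be the value of $\phi_d$ at iterate $k$. It follows that

$$
|\psi_k-\psi_{k-1}|\le C\mu_k^{2-\theta}/u .
$$

Let $D=(2\Lambda^2)^{1/\theta}$. If $\mu_0<D\mu_\ell$, then $\mu_\ell$ is bounded below by a constant. Otherwise, let $j$ be the last index with $\mu_j\ge D\mu_\ell$. By (21), $\psi_j\ge2\Lambda a_d\mu_\ell^\theta$ and $\psi_\ell\le\Lambda a_d\mu_\ell^\theta$. Every $k>j$ has $\mu_k<D\mu_\ell$. Summing over these steps gives

$$
\Lambda a_d\mu_\ell^\theta\le C\ell\mu_\ell^{2-\theta}/u .
$$

In both cases $\mu_\ell\ge c_0(u/\ell)^{\beta}$. Since $\operatorname{err}\ge\phi_0\ge a_0\mu_\ell/\Lambda$, the theorem follows. □

**Remark 7.1** (a) If $\ell$ is bounded by a power of $\log(1/u)$, then Theorems 6.1 and 7.2 give the same exponent for (18). For $d=1,2,3,4$ it is $1,\ 2/3,\ 4/7,\ 8/15$, and it tends to $1/2$ as $d$ grows.

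(b) Theorem 7.2 concerns the worst case of the standard rounding model. It does not cover Krylov acceleration of the solves, a change of basis for $y$, or methods that never form $M$, such as that of [7].

## 8 Conclusion

We followed a shifted SCE based IPM through its entire floating point run, including the range in which the Schur complement matrix is numerically singular. Degeneracy alone does not lower the order of the attainable accuracy. With a final refinement, that order is $u$ whenever the dual problem has quadratic growth. When the growth is slower, the error bound exponent gives a guarantee that is sharp on a family of SOCPs.

Our upper bounds are asymptotic in $u$, and the proofs give no explicit value for $u_0$. They apply to a short-step method started near the central path of a strictly feasible problem. Explicit constants, long steps and the homogeneous self-dual model are not treated here.
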